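# On Coupled Spherical Integrals with Arbitrarily Many Spheres: A Sharp Mixing Criterion at Large $N$ under Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L$ coupled rank-one spherical integrals in dimension $N$, with no relation imposed between $L$ and $N$. The integrand is the Gibbs weight of a general quadratic spin system on $L$ spheres, without external field. For bounded finite-range couplings on a space of subexponential growth, we determine the spectral gap of its Langevin dynamics at every temperature, up to an error that vanishes as $N\uparrow\infty$ uniformly in $L$. The answer is the smallest eigenvalue $\eta$ of a matrix built from the operator-valued R-transform. If $\eta$ is bounded below and $N$ exceeds a constant independent of $L$, we prove a log-Sobolev inequality and exponential decay of correlations and of boundary effects. The couplings may be frustrated, disordered and anisotropic. For large $N$, this covers all bounded finite-range $O(N)$-invariant couplings on $\mathbb Z^2$ at any fixed temperature, and nearest-neighbor couplings on $\mathbb Z^d$ at any fixed temperature above the critical point of the spherical ferromagnet. Examples built from trees show that a geometric assumption is needed for mixing, although the R-transform formula for the exponent needs none.

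*MSC:* 60B20, 82B20, 46L54, 60J60.
*Keywords:* spherical integral, operator-valued R-transform, $O(N)$ model, spectral gap, log-Sobolev inequality.

## 1. Introduction

The rank-one Harish-Chandra–Itzykson–Zuber integral is the average of $\exp\{N\theta\,u^\dagger Eu\}$ over unit vectors $u$ in $\mathbb R^N$ ($\beta=1$) or $\mathbb C^N$ ($\beta=2$). Guionnet and Maïda [11] showed that for small $\theta$ its exponent is a primitive of the R-transform of $E$. See [13] for all temperatures and sublinear rank.

Bohnacker and Müller [5] introduced a coupled version. In rank one it reads
$$
I_N=\int\exp\Big\{N\sum_{l,k=1}^L\sqrt{\theta_l\theta_k}\;u_l^\dagger E_{lk}u_k\Big\}\prod_{l=1}^L\mathrm du_l ,\tag{1.1}
$$
where the $u_l$ are independent uniform unit vectors and $Z=(E_{lk})$ is a self-adjoint block matrix. Put $P=\mathrm{diag}\{2\theta_l/\beta\}$. For fixed $L$, an R-cyclic limit of $Z$, and high temperature, they obtain
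$$
\lim_{N\uparrow\infty}\frac1N\log I_N=\frac\beta2\int_0^1\mathrm{tr}\big(R_Z(Pw)P\big)\,\mathrm dw,\tag{1.2}
$$
where $R_Z$ is the R-transform over the diagonal $L\times L$ matrices. Their motivation is the computation of correlations between coupled spin glasses [6].

The integral (1.1) is also the partition function of a general quadratic spin system on $L$ spheres. Ferromagnets, frustrated magnets and vector spin glasses are special cases. In these systems $L$ is the volume, and it tends to infinity while $N$ stays fixed. We ask whether the operator-valued R-transform still describes the system in this regime, and whether its domain is the high-temperature phase.

For scalar blocks $E_{lk}$, the limit $N\uparrow\infty$ of the free energy goes back to Stanley [22] and Kac and Thompson [15], and to Knops [17] for inhomogeneous couplings. It is a standard approximation in frustrated magnetism [10].

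Less is known at finite $N$. For the nearest-neighbor ferromagnet, Kupiainen [18] proved a mass gap for large $N$ at every temperature above the critical point of the spherical model. His proof uses reflection positivity. A cluster expansion for this model in the plane is given in [14].

For scalar couplings of arbitrary sign, Bauerschmidt and Bodineau [2] proved a log-Sobolev inequality when the spectrum of the coupling matrix has width less than one, in the normalization used below. Leake and Li [19] recently proved an optimal spectral gap for Glauber dynamics when the absolute row sums are less than one. These two results do not need $N$ to be large, but on a lattice they stop at or before the mean-field temperature. For Ising ferromagnets the critical point has been reached by means of correlation inequalities [3], a tool that is unavailable under frustration.

This paper contributes the following.

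- A form of (1.2) with an explicit error, valid for every $L$ and without R-cyclicity.
- A formula for the spectral gap at all temperatures, asymptotic in $N$ and uniform in $L$, for bounded finite-range couplings on spaces of subexponential growth.
- For the same couplings, a log-Sobolev inequality and exponential mixing for large $N$, whenever the predicted gap is bounded below. We are not aware of such an inequality in this temperature range even for the nearest-neighbor ferromagnet.
- Examples built from trees in which the predicted gap is bounded below, yet boundary effects persist or long-range order appears.

The proofs in [5, 11] replace the spins by Gaussian vectors whose norms all concentrate simultaneously. This fails when $L\uparrow\infty$ at fixed $N$. Our substitute is Lemma 4.1, an integration by parts in which the defining equation of the R-transform cancels the leading linear terms. It bounds the random Lagrange multipliers of any distribution by its Fisher information.

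We combine this lemma with known tools: Combes–Thomas weights [7], the Helffer–Sjöstrand representation [12], finite speed of propagation as used by Stroock and Zegarliński [23], and the HWI inequality [20]. Dynamical and entropic comparisons with a Gaussian field at large $N$ were used for the linear sigma model in [21] and [8].

Section 2 states the results, Section 3 collects preliminaries, and Section 4 contains the proofs.

## 2. Statement of the Main Results

We write $\mathrm{tr}$ for the trace and $\mathrm{Tr}=N^{-1}\mathrm{tr}$ for the normalized trace of an $N\times N$ block. For matrices $\|\cdot\|$ is the operator norm, and for vectors $|\cdot|$ is the Euclidean norm. A diagonal $L\times L$ matrix $S$ is identified with $S\otimes\mathbb I_N$ when it is combined with block matrices. Throughout, $N\ge3$ and all $\theta_l>0$.

Let $\beta=1$, $x_l=\sqrt N u_l$ and $Y=P^{1/2}ZP^{1/2}$. Let $\sigma$ be the uniform probability measure on the product $\Omega$ of $L$ spheres of radius $\sqrt N$. The integral and its Gibbs measure are
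$$
I_N=\int_\Omega e^{x^TYx/2}\,\mathrm d\sigma,\qquad \mathrm d\mu=I_N^{-1}e^{x^TYx/2}\,\mathrm d\sigma .
$$
The case $\beta=2$ takes the same form on $\mathbb C^N=\mathbb R^{2N}$ with $x_l=\sqrt{2N}u_l$. All results therefore cover it, with $2N$ in place of $N$.

For real diagonal $S\succ Z$, the empirical Stieltjes transform is
$$
\mathfrak G_Z(S)=\mathrm{diag}\big\{\mathrm{Tr}\big[((Z-S)^{-1})_{ll}\big]\big\}.
$$
At finite $N$ it takes every negative definite diagonal value exactly once (Property 3.1). The empirical R-transform $\mathfrak R_Z(P)=\mathfrak G_Z^{-1}(-P)-P^{-1}$ is thus defined at all temperatures.

**Definition 2.1.** The *precision matrix*, its inverse and the *margin* are
$$
\Lambda=\mathbb I+P\,\mathfrak R_Z(P)-Y,\qquad \Sigma=\Lambda^{-1},\qquad \eta=\lambda_{\min}(\Lambda)>0 .
$$

The high-temperature condition of [5] asks that $-P$ be a value of the limiting Stieltjes transform at a point strictly above $Z$. A lower bound on $\eta$ is the finite-$N$ form of that condition.

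**Theorem 2.1** (Exponent for arbitrary $L$). *For all $L$, $Z$ and $P$,*
$$
\Big|\frac1N\log I_N-\frac12\int_0^1\mathrm{tr}\big(\mathfrak R_Z(Pw)P\big)\,\mathrm dw\Big|\le\frac{33\,\|\Lambda\|}{N}\sum_{l=1}^L\mathrm{Tr}\big[\Sigma_{ll}^2\big].
$$
*The sum is at most $L/\eta$. It equals $L$, at every temperature, if all blocks $E_{lk}$ are multiples of $\mathbb I_N$.*

An error of order $L/N$ is too large to exclude a phase transition as $L\uparrow\infty$. For that purpose we need geometry.

**Definition 2.2.** Let $\kappa>0$, and let $v:[0,\infty)\to[1,\infty)$ be nondecreasing with $R^{-1}\log v(R)\to0$ as $R\uparrow\infty$. The system is *$(\kappa,v)$-local* if $\{1,\dots,L\}$ carries a metric such that

1. $Y_{lk}=0$ whenever $\mathrm{dist}(l,k)>1$;
2. $\sum_k\|Y_{lk}\|\le\kappa$ for all $l$;
3. every closed ball $B(l,R)$ has at most $v(R)$ points.

Let $\nabla$ be the Riemannian gradient on $\Omega$, let $\|\cdot\|_2$ be the norm of $L^2(\mu)$, and put $\Gamma=\mathbb E_\mu[xx^T]$. The *spectral gap* $\lambda$ is the largest constant with $\lambda\,\mathrm{Var}_\mu(f)\le\|\nabla f\|_2^2$ for all smooth $f$. For a probability measure $\nu=f\mu$, the entropy and the Fisher information are
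$$
\mathcal H(\nu)=\mathbb E_\nu\log f,\qquad\mathcal J(\nu)=\mathbb E_\nu|\nabla\log f|^2 .
$$

**Theorem 2.2** (Spectral gap at all temperatures). *There are numbers $\epsilon_N\to0$, depending only on $\kappa$ and $v$, such that every $(\kappa,v)$-local system satisfies*
$$
|\lambda-\eta|\le\epsilon_N .
$$
*If $v(R)\le v_0(1+R)^d$, one may take $\epsilon_N=C(\kappa,v_0,d)\,N^{-2/(d+14)}$.*

**Theorem 2.3** (The high-temperature phase). *Given $\kappa$, $v$ and $\eta_0>0$, there are $N_0$, $C$ and $a>0$ such that the following hold for all $N\ge N_0$, all $L$, and every $(\kappa,v)$-local system with $\eta\ge\eta_0$.*

1. *The log-Sobolev inequality $\mathcal H(\nu)\le C\mathcal J(\nu)$ holds for all $\nu$ with smooth positive density.*
2. *Fix the spins on an arbitrary set $F$ of sites in two arbitrary ways. The two conditional Gibbs measures admit a joint law under which*
$$
\mathbb E|x_l-x_l'|^2\le CN e^{-a\,\mathrm{dist}(l,F)}\quad\text{for all }l.
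$$
3. *If smooth functions $f$ and $g$ depend on sets of spins at distance $R$ from each other, then*
$$
|\mathrm{Cov}_\mu(f,g)|\le Ce^{-aR}\,\|\nabla f\|_2\|\nabla g\|_2 .
$$
4. *The covariance matrix satisfies $\|\Gamma-\Sigma\|\le CN^{-1/2}$.*

The criterion is sharp in the following sense. Take any sequence of $(\kappa,v)$-local systems with $N\uparrow\infty$ and arbitrary $L=L(N)$. Then a margin bounded below, a spectral gap bounded below, and a uniform log-Sobolev inequality are equivalent for large $N$. This follows from Theorems 2.2 and 2.3, because a log-Sobolev inequality implies a spectral gap.

On lattices the margin can be bounded without computing the R-transform. Let $J\ge0$ be an even, finitely supported function on $\mathbb Z^d$, and define
$$
\mathrm{cap}(J)=\inf\Big\{\frac12\sum_{l,k}J(l-k)(\chi_l-\chi_k)^2:\ \chi\text{ finitely supported},\ \chi_0=1\Big\}.
$$

**Theorem 2.4** (Lattice $O(N)$ models). *Let $\mathrm{cap}(J)<1$. Consider the Gibbs weight*
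$$
\exp\Big\{N\sum_{\{l,k\}}z_{lk}\,u_l^Tu_k\Big\},\qquad |z_{lk}|\le J(l-k),
$$
*with otherwise arbitrary real couplings $z_{lk}$. For $N\ge N_0(J)$, the conclusions of Theorem 2.3 hold on every finite subset of $\mathbb Z^d$, with constants depending only on $J$. Moreover, the infinite-volume Gibbs measure is unique.*

For $d\le2$, recurrence gives $\mathrm{cap}(J)=0$ for every $J$. At any fixed temperature, and for $N$ large enough, no bounded finite-range pattern of frustration or disorder therefore produces more than one phase.

For $d\ge3$ and nearest-neighbor couplings with $|z_{lk}|\le j$, the condition reads
$$
j<G_d:=\int_{[-\pi,\pi]^d}\frac{1}{2\sum_i(1-\cos p_i)}\,\frac{\mathrm dp}{(2\pi)^d}.
$$
This constant is optimal, since the ferromagnet has long-range order for $j>G_d$ and every $N$ [9]. In three dimensions $G_3\approx0.2527$, while the conditions of [2] and [19] read $j<1/12$ and $j<1/6$.

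Without a geometric assumption, a margin does not imply mixing.

**Theorem 2.5** (Failure without subexponential growth). *There are absolute constants $b$ and $\kappa$ such that the following hold for every $N\ge8$ divisible by $4$.*

1. *For every $h\ge1$ there is a nearest-neighbor system on the $b$-ary tree of depth $h+1$ with $\sum_k\|Y_{lk}\|\le\kappa$ and $\eta\ge1/25$, for which boundary effects persist. Namely, there are two ways of fixing the spins of depth at least $h$ such that every joint law of the conditional measures has $\mathbb E|x_o-x'_o|^2\ge N/16$ at the root $o$.*
2. *There is a sequence of systems, with $L\uparrow\infty$ and unbounded degrees, such that the spectrum of $\Lambda$ lies in $[1/250,100]$ and $\|\Gamma\|\ge c_NL$ for some $c_N>0$. In particular $\lambda\to0$.*

We do not treat external fields or rank larger than one. When the margin vanishes, Theorem 2.2 shows that the gap is small, but it does not prove long-range order.

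## 3. Preliminaries

### 3.1. Operator-valued Stieltjes and R-transform

Call a positive definite block matrix $A$ *normalized* if $\mathrm{Tr}[(A^{-1})_{ll}]=1$ for all $l$. Its smallest eigenvalue is then at most $1$, and its largest is at least $1$.

**Property 3.1** (Existence at all temperatures). *There is exactly one real diagonal $S$ for which $S-Y$ is normalized, and $\Lambda=S-Y$. Moreover,*
$$
\int_0^1\mathrm{tr}\big(\mathfrak R_Z(Pw)P\big)\,\mathrm dw=\sum_l s_l-L-\frac1N\log\det\Lambda .\tag{3.1}
$$
*For a $(\kappa,v)$-local system, $\sum_k\|\Lambda_{lk}\|\le1+2\kappa$ for all $l$.*

Since $x^TSx$ is constant on $\Omega$, we have $\mathrm d\mu\propto e^{-x^T\Lambda x/2}\mathrm d\sigma$. Every normalized matrix is the precision matrix of a system: take $P=\mathbb I$ and $Z=\mathbb I-\Lambda$.

From now on $K\ge1$ is an upper bound for $\|\Lambda\|$. For local systems we take $K=1+2\kappa$, which also bounds the block row sums.

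### 3.2. Slowly varying weights

**Property 3.2** (Weighted positivity). *Let $A\succeq\eta>0$ be symmetric, with block row sums at most $K$ and with $A_{lk}=0$ for $\mathrm{dist}(l,k)>1$. Put $a=\frac12\sqrt{\eta/K}$. Call $W=\mathrm{diag}\{w_l\}\succ0$ admissible if $w_l\le e^{2a}w_k$ whenever $\mathrm{dist}(l,k)\le1$. Then, for admissible $W$ and all vectors $z$,*
$$
z^TWAz\ge\tfrac34\eta\;z^TWz,\qquad z^TWA^{-1}z\ge\frac{\eta}{4K^2}\;z^TWz .
$$

The main example is $w_k=e^{-2a\,\mathrm{dist}(k,l)}$. Its total mass is controlled by
$$
\sum_ke^{-s\,\mathrm{dist}(k,l)}\le V(s):=\int_0^\infty se^{-sR}v(R)\,\mathrm dR<\infty .
$$
The function $V$ is nonincreasing and at least $1$. Under polynomial growth of degree $d$, we have $V(s)\le Cs^{-d}$ for $s\le1$.

### 3.3. Calculus on the product of spheres

Let $\Pi=\bigoplus_l\Pi_l$, with $\Pi_l=\mathbb I_N-x_lx_l^T/N$, be the projection onto the tangent space. We write $\partial$ for Euclidean derivatives. For a vector $z$, let $z^{(l)}$ be the vector obtained by setting all blocks except the $l$-th to zero. Define
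$$
\Delta_l(x)=\frac{N-1}{N}-\frac{x_l^T(\Lambda x)_l}{N},\qquad \Delta=\mathrm{diag}\{\Delta_l\},\qquad h_l=\frac{|(\Lambda x)_l|}{\sqrt N}.
$$
The quantity $\Delta_l$ is the difference between the random Lagrange multiplier of the $l$-th sphere and the value $s_l$ predicted by the R-transform. We have
$$
|\Delta_l|\le1+h_l,\qquad\partial\Delta_l=-\frac1N\big((\Lambda x)^{(l)}+\Lambda x^{(l)}\big),\qquad|\partial\Delta_l|\le\frac{h_l+K}{\sqrt N}.\tag{3.2}
$$
In general $\sum_lh_l^2\le K^2L$. For local systems $h_l\le K$ for every $l$.

For a smooth field $\xi:\Omega\to\mathbb R^{LN}$, the divergence theorem gives $\int\mathrm{tr}(\Pi\,\partial\xi)\,\mathrm d\sigma=\frac{N-1}N\int x^T\xi\,\mathrm d\sigma$. Also
$$
\Pi\Lambda x+\tfrac{N-1}Nx=(\Lambda+\Delta)x .\tag{3.3}
$$
Applying the divergence theorem to $fe^{-x^T\Lambda x/2}\xi$, we obtain for $\nu=f\mu$
$$
\mathbb E_\nu\big[\xi^T(\Lambda+\Delta)x\big]=\mathbb E_\nu\big[\mathrm{tr}(\Pi\,\partial\xi)+\xi^T\nabla\log f\big].\tag{3.4}
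$$

The Langevin dynamics has generator $\mathcal L=-\nabla^*\nabla$ on $L^2(\mu)$. It solves
$$
\mathrm dx_l=-\big((\Lambda+\Delta)x\big)_l\,\mathrm dt+\sqrt2\,\Pi_l\,\mathrm d\mathsf B_l ,\tag{3.5}
$$
with independent Brownian motions $\mathsf B_l$ in $\mathbb R^N$.

Each sphere has Ricci curvature $(N-2)/N$. Adding the Riemannian Hessian of $x^T\Lambda x/2$ gives the Bakry–Émery tensor $\Pi(\Lambda+\Delta-N^{-1})\Pi$. Bochner's formula therefore reads
$$
\nabla(-\mathcal Lf)=\mathcal A\nabla f,\qquad\mathcal A=\nabla^*\nabla+\Pi(\Lambda+\Delta-N^{-1})\Pi,\tag{3.6}
$$
where $\mathcal A$ acts on tangent vector fields.

The tensor is at least $-M$, with $M=K\sqrt L$ in general and $M=K$ for local systems. The same bounds hold when the spins in a set $F$ are frozen and the others follow (3.5).

We use the following standard consequences of a curvature bound $-M$ with $M\ge1$; see [1, 4, 20]. Here $\nu_t$ is the law of $x(t)$, and $\mathsf W_2$ is the Wasserstein distance for the Riemannian metric.

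**Property 3.3** (Curvature estimates).

1. $\frac{\mathrm d}{\mathrm dt}\mathcal H(\nu_t)=-\mathcal J(\nu_t)$, and $\mathcal J(\nu_t)\le e^{2M(t-s)}\mathcal J(\nu_s)$ for $s\le t$.
2. $\mathcal H(\nu_1)\le M\,\mathsf W_2(\nu_0,\mu)^2$ for every initial law $\nu_0$.
3. From a deterministic starting point, $\mathrm{Var}\,f(x(t))\le e^{2Mt}\sup|\nabla f|^2$.
4. $\mathsf W_2(\nu_0,\nu_t)\le\int_0^t\mathcal J(\nu_s)^{1/2}\mathrm ds$.
5. $\mathcal H(\nu)\le\mathsf W_2(\nu,\mu)\mathcal J(\nu)^{1/2}+\frac M2\mathsf W_2(\nu,\mu)^2$.

## 4. Proofs

### Proof of Property 3.1

On the set of diagonal $S\succ Y$, consider
$$
\Phi_Y(S)=\sum_ls_l-L-\frac1N\log\det(S-Y).
$$
This function is strictly convex and tends to $+\infty$ at the boundary. It also tends to $+\infty$ at infinity, because $s_l\ge-\|Y\|$. It therefore has exactly one critical point, and the critical point equation says that $S-Y$ is normalized. This is equivalent to $\mathfrak G_Z(P^{-1}S)=-P$, so $S=\mathbb I+P\mathfrak R_Z(P)$.

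Let $S_w$ and $\Sigma_w$ correspond to $wY$. The minimum of $\Phi_{wY}$ vanishes at $w=0$, and its derivative in $w$ is
$$
\frac1N\mathrm{tr}(Y\Sigma_w)=\frac1w\sum_l(s_{w,l}-1)=\mathrm{tr}\big(\mathfrak R_Z(Pw)P\big).
$$
This proves (3.1).

Finally, let $y\sim\mathcal N(0,\Sigma)$. The identity $(\Lambda\Sigma)_{ll}=\mathbb I_N$ gives $s_l-1=N^{-1}\sum_k\mathbb E[y_l^TY_{lk}y_k]$. Since $\mathbb E|y_k|^2=N$ for all $k$, we get $|s_l-1|\le\kappa$. ∎

### Proof of Property 3.2

Note that $a\le1/2$. The symmetric part of $W^{1/2}AW^{-1/2}$ has blocks $\cosh(\frac12\log(w_l/w_k))A_{lk}$. By the Schur test, it differs from $A$ in norm by at most $K(\cosh a-1)\le\eta/4$. This is the first inequality.

The Schur test also gives $\|W^{1/2}AW^{-1/2}\|^2\le K^2e^{2a}\le3K^2$. For $z=Az'$ we conclude that
$$
z^TWA^{-1}z=z'^TWAz'\ge\tfrac34\eta\,|W^{1/2}z'|^2\ge\frac\eta{4K^2}|W^{1/2}z|^2 .\qquad∎
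$$

### Proof of Theorem 2.1

Take $K=\|\Lambda\|$. Write $y\in\mathbb R^{LN}$ as $y_l=r_lx_l$ with $x\in\Omega$, and put $\rho=\mathrm{diag}\{r_l-1\}$.

For a probability measure $\nu$ on $\Omega$, let $\tilde\nu$ be the law of $y$ when $x\sim\nu$ and the $Nr_l^2$ are independent $\chi^2_N$ variables, independent of $x$. Then $\mathbb Er_l^2=1$, $\mathrm{Var}(r_l^2)=2/N$, $\mathbb Er_l^{-1}\ge1$ and $\mathbb Er_l^{-2}=N/(N-2)$. Hence
$$
\mathbb E\rho_l^2\le\frac2N,\qquad|\mathbb E\rho_l|=\tfrac12\mathbb E\rho_l^2\le\frac1N,\qquad\mathbb Er_l^{-2}\le3,\qquad\mathbb E(1-r_l^{-1})^2\le\frac6N.\tag{4.1}
$$

Let $\gamma=\mathcal N(0,\Sigma)$. Comparing densities gives $\log(\mathrm d\tilde\mu/\mathrm d\gamma)=U-\mathfrak e$, where
$$
\begin{aligned}
U&=\tfrac12y^T(\Lambda-\mathbb I)y-\tfrac12x^T(\Lambda-\mathbb I)x,\\
\mathfrak e&=\log\int e^{-x^T\Lambda x/2}\mathrm d\sigma+\frac{NL}2+\frac12\log\det\Lambda .
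\end{aligned}
$$
By (3.1), the left side in the theorem is $|\mathfrak e|/N$. Since relative entropies are nonnegative,
$$
\mathbb E_\gamma U\le\mathfrak e\le\mathbb E_{\tilde\mu}U .
$$

*Upper bound.* We have $U=(\rho x)^T(\Lambda-\mathbb I)x+\frac12(\rho x)^T(\Lambda-\mathbb I)\rho x$ and $\|\Lambda-\mathbb I\|\le K$. So (4.1) yields
$$
|\mathbb E_{\tilde\nu}U|\le2KL\quad\text{for every }\nu,\qquad\text{and thus}\qquad\mathfrak e\le2KL.\tag{4.2}
$$

*Lower bound.* Put $\tau_l=\mathrm{Tr}[\Sigma_{ll}^2]\ge1$. Under $\gamma$ we have $\mathbb Er_l^2=1$, $\mathrm{Var}(r_l^2)=2\tau_l/N$ and $\mathbb Er_l^{-2}\le3K$. Since $\mathbb E_\gamma|y|^2=|x|^2$, Gaussian integration by parts gives
$$
\begin{aligned}
\mathbb E_\gamma U&=\mathbb E_\gamma\big[(y-x)^T\Lambda y\big]-\tfrac12\mathbb E_\gamma\big[(y-x)^T\Lambda(y-x)\big]\\
&\ge\sum_l\big(N-(N-1)\mathbb E_\gamma r_l^{-1}-K\tau_l\big).
\end{aligned}
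$$
For $r>0$,
$$
\frac1r-\frac32+\frac{r^2}2=\frac{(r-1)^2(r+2)}{2r}\le\frac{(r^2-1)^2}{r}.
$$
The $L^4$ norm of a Gaussian polynomial of degree two is at most three times its $L^2$ norm. The Cauchy–Schwarz inequality therefore gives $\mathbb E_\gamma r_l^{-1}-1\le18\sqrt{3K}\,\tau_l/N$. Hence $\mathfrak e\ge-33K\sum_l\tau_l$.

Finally, $\tau_l\le\|\Sigma_{ll}\|\le1/\eta$, and scalar blocks give $\Sigma_{ll}=\mathbb I_N$. ∎

### Proof of Theorem 2.2

The following lemma underlies Theorems 2.2 and 2.3. It does not assume that $\nu$ is close to $\mu$.

**Lemma 4.1** (Fisher information controls the multipliers). *Let $\Lambda\succeq\eta>0$ be normalized. Let $W=\mathrm{diag}\{w_l\}$ with $0<w_l\le1$, and suppose that $z^TW\Sigma z\ge\omega\,z^TWz$ for all $z$, where $\omega>0$. Assume that $W=\mathbb I$ or that the system is local. Then, for every $\nu=f\mu$ with smooth positive $f$,*
$$
N\,\mathbb E_\nu\sum_lw_l\Delta_l^2\le\frac{8K}{\eta\omega}\sum_lw_l+\frac{\mathcal J(\nu)}{\eta^2\omega^2}.
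$$

*Proof.* Denote the left side by $X$. Apply (3.4) to the field $\xi=\Sigma W\Delta x$. On the left of (3.4),
$$
\xi^T(\Lambda+\Delta)x=N\sum_lw_l\Delta_l+(\Delta x)^TW\Sigma(\Delta x).
$$
On the right, $\partial\xi=\Sigma W\Delta+\sum_lw_l\,\Sigma x^{(l)}(\partial\Delta_l)^T$. Since $\mathrm{tr}\,\Sigma_{ll}=N$,
$$
\mathrm{tr}(\Pi\,\partial\xi)=N\sum_lw_l\Delta_l-\sum_lw_l\Delta_l\frac{x_l^T\Sigma_{ll}x_l}N+\sum_lw_l(\partial\Delta_l)^T\Pi\Sigma x^{(l)}.
$$
The two terms $N\sum_lw_l\Delta_l$ cancel.

By (3.2), the last two sums are bounded together by $\eta^{-1}\sum_lw_l(1+2h_l+K)$. Under either assumption this is at most $4K\eta^{-1}\sum_lw_l$. Moreover $\mathbb E_\nu|\xi|^2\le X/\eta^2$. Therefore
$$
\omega X\le\frac{4K}\eta\sum_lw_l+\frac1\eta\sqrt{X\mathcal J(\nu)} .
$$
The last term is at most $\omega X/2+\mathcal J(\nu)/(2\eta^2\omega)$, and the claim follows. ∎

*Lower bound on the gap.* Let $a=\frac12\sqrt{\eta/K}$. Apply the lemma with $w_k=e^{-2a\,\mathrm{dist}(k,l)}$, $\omega=\eta/(4K^2)$ and $f\propto\psi^2$. For every $l$ and every smooth positive $\psi$, we get
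$$
\|\Delta_l\psi\|_2^2\le\varepsilon^2\big(\|\psi\|_2^2+\|\nabla\psi\|_2^2\big),\qquad\varepsilon=\frac{8K^2}{\eta^2}\sqrt{\frac{V(2a)}N}.\tag{4.3}
$$

Let $\xi=(\xi_l)$ be a tangent vector field. The splitting of the tangent bundle of $\Omega$ into its $L$ factors is parallel. Hence $|\nabla\xi|^2=\sum_l|\nabla\xi_l|^2$, where $\nabla\xi_l$ is the covariant derivative in all directions of $\Omega$.

The function $\psi=(|\xi_l|^2+s)^{1/2}$ satisfies $|\nabla\psi|\le|\nabla\xi_l|$. Insert it in (4.3) and let $s\downarrow0$. The Cauchy–Schwarz inequality then gives
$$
\mathbb E_\mu\big[|\Delta_l||\xi_l|^2\big]\le\varepsilon\|\xi_l\|_2\big(\|\xi_l\|_2+\|\nabla\xi_l\|_2\big)\le\|\nabla\xi_l\|_2^2+\Big(\varepsilon+\frac{\varepsilon^2}4\Big)\|\xi_l\|_2^2 .
$$
Note that $\varepsilon\ge1/N$. If $\varepsilon\le1$, it follows from (3.6) that, for every positive diagonal $W$,
$$
\mathbb E_\mu\big[\xi^TW\mathcal A\xi\big]\ge\mathbb E_\mu\big[\xi^TW(\Lambda-3\varepsilon)\xi\big].\tag{4.4}
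$$
Take $W=\mathbb I$ and $\xi=\nabla f$, where $f$ is an eigenfunction with $-\mathcal Lf=\lambda f$. This yields
$$
\lambda\ge\eta-3\varepsilon,\tag{4.5}
$$
which holds trivially if $\varepsilon>1$.

*Upper bound on the gap.* By symmetry $\mathbb E_\mu x=0$. Testing the Poincaré inequality on linear functions gives $\|\Gamma\|\le1/\lambda$. Since $\mathrm{Tr}\,\Gamma_{ll}=1$, it follows that $\lambda\le1$. Put $\bar\Delta=\mathbb E_\mu\Delta$ and $\bar\Lambda=\Lambda+\bar\Delta$.

**Lemma 4.2** (Equation for the covariance). *Every local system satisfies*
$$
\|\bar\Lambda\Gamma-\mathbb I\|\le\varepsilon':=5K\lambda^{-3/2}N^{-1/2}.
$$

*Proof.* For unit vectors $e,e'$, apply (3.4) with $\nu=\mu$ and $\xi=(e'^Tx)e$. With $G=e^T(\Delta-\bar\Delta)x$, this gives
$$
e^T(\bar\Lambda\Gamma-\mathbb I)e'=-e^T\mathbb E_\mu[\mathbb I-\Pi]e'-\mathrm{Cov}_\mu(G,e'^Tx).
$$
The first term is at most $1/(\lambda N)$ in absolute value, because $\mathbb E_\mu[\mathbb I-\Pi]=\bigoplus_l\Gamma_{ll}/N$. The second is at most $\|\partial G\|_2/\lambda$, where
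$$
\partial G=(\Delta-\bar\Delta)e+\sum_l(e_l^Tx_l)\,\partial\Delta_l .
$$
By (3.2), $\mathrm{Var}_\mu(\Delta_l)\le4K^2/(\lambda N)$, and $|\sum_lc_l\partial\Delta_l|^2\le4K^2N^{-1}\sum_lc_l^2$ for all real $c_l$. Also $\sum_l\mathbb E_\mu(e_l^Tx_l)^2\le1/\lambda$. Hence $\|\partial G\|_2\le4K/\sqrt{\lambda N}$, which proves the claim. ∎

Suppose that $\varepsilon'\le1/2$. The symmetric matrix $\Gamma^{1/2}\bar\Lambda\Gamma^{1/2}$ has the same spectrum as $\bar\Lambda\Gamma$, so
$$
(1-\varepsilon')\Gamma^{-1}\preceq\bar\Lambda\preceq(1+\varepsilon')\Gamma^{-1}.
$$
Thus $\bar\Lambda\succeq(1-\varepsilon')\lambda$, and $\bar\Sigma=\bar\Lambda^{-1}$ satisfies $|\mathrm{Tr}\,\bar\Sigma_{kk}-1|\le2\varepsilon'$ for all $k$.

Property 3.2 applies to $\bar\Lambda$ with $(\lambda/2,3K)$ in place of $(\eta,K)$. Put $s=\sqrt{\lambda/(6K)}$, $w_k=e^{-s\,\mathrm{dist}(k,l)}$ and $\omega=\lambda/(72K^2)$. We have $\Sigma-\bar\Sigma=\bar\Sigma\bar\Delta\Sigma$ and $\bar\Delta\Sigma\bar\Delta\succeq0$. Therefore
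$$
2\varepsilon'\sum_kw_k|\bar\Delta_k|\ge\frac1N\mathrm{tr}\big(\bar\Delta W(\Sigma-\bar\Sigma)\big)=\frac1N\mathrm{tr}\big(W\bar\Sigma\,\bar\Delta\Sigma\bar\Delta\big)\ge\omega\sum_kw_k\bar\Delta_k^2 .
$$
No lower bound on $\eta$ was used here. By the Cauchy–Schwarz inequality, $|\bar\Delta_l|\le2\varepsilon'\sqrt{V(s)}/\omega$ for every $l$. Since $\Lambda=\bar\Lambda-\bar\Delta$,
$$
\eta\ge\lambda-C(K)\,\lambda^{-5/2}\sqrt{V(s)/N}.\tag{4.6}
$$
With $C(K)\ge10K$, this holds trivially if $\varepsilon'>1/2$.

*Conclusion.* Let $m=\max\{\lambda,\eta\}\le1$. Together, (4.5) and (4.6) give
$$
|\lambda-\eta|\le\min\Big\{m,\ C(K)\,m^{-5/2}\,V\big(\sqrt{m/(6K)}\big)^{1/2}N^{-1/2}\Big\}.
$$
The supremum of the right side over $m\in(0,1]$ tends to zero as $N\uparrow\infty$. Under polynomial growth the second entry is at most $Cm^{-5/2-d/4}N^{-1/2}$, so the supremum is $O(N^{-2/(d+14)})$. ∎

### Proof of Theorem 2.3

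In this proof we write $\eta$ for the lower bound $\eta_0$, and we put $a=\frac12\sqrt{\eta/K}$. Estimates (4.3)–(4.5) used only $\Lambda\succeq\eta$, so they remain valid. Constants $C$ and $c>0$ depend only on $\kappa$, $v$ and $\eta$.

*Parts 3 and 4.* Take $N$ so large that $\varepsilon\le\eta/12$. Solve $-\mathcal L\phi=g-\mathbb E_\mu g$ and put $\xi=\nabla\phi$. Then
$$
\mathrm{Cov}_\mu(f,g)=\mathbb E_\mu[\xi^T\nabla f],\qquad\mathcal A\xi=\nabla g .
$$
Let $w_k=e^{2aR_k}$, where $R_k$ is the distance from $k$ to the sites on which $g$ depends. By (4.4) and Property 3.2,
$$
\frac\eta2\|W^{1/2}\xi\|_2^2\le\mathbb E_\mu[\xi^TW\nabla g]\le\|W^{1/2}\xi\|_2\|\nabla g\|_2 .
$$
Since $w_k\ge e^{2aR}$ at the sites on which $f$ depends, part 3 follows with constant $2/\eta$.

Next, (4.3) with $\psi=1$ gives $\|\bar\Delta\|\le\varepsilon$, and (4.5) gives $\lambda\ge\eta/2$. By Lemma 4.2,
$$
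\|\Gamma-\Sigma\|\le\eta^{-1}\|\Lambda\Gamma-\mathbb I\|\le\eta^{-1}(\varepsilon'+\varepsilon/\lambda)\le CN^{-1/2}.
$$

*Parts 1 and 2.* These require control of the dynamics from every initial condition. We first obtain it for systems with few sites, where no geometry is needed.

**Lemma 4.3** (Relaxation of a small system). *Let $\Lambda$ be any normalized matrix with spectrum in $[\eta,K]$. For every starting point and every $t\ge2$,*
$$
\mathbb E\sum_l\Delta_l(x(t))^2\le CL^2\big(e^{-ct}+N^{-1}\big),
$$
*where $C$ and $c$ depend only on $\eta$ and $K$.*

*Proof.* Lemma 4.1 with $W=\mathbb I$ and $\omega=1/K$ gives
$$
N\,\mathbb E_\nu\sum_l\Delta_l^2\le C\big(L+\mathcal J(\nu)\big).\tag{4.7}
$$
We use the notation of the proof of Theorem 2.1, with $r=\mathrm{diag}\{r_l\}$. For $\nu=f\mu$ we have $\log(\mathrm d\tilde\nu/\mathrm d\gamma)=\log f(x)+U-\mathfrak e$. The Gaussian log-Sobolev inequality for $\gamma$, together with (4.2), gives
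$$
\mathcal H(\nu)\le\frac1{2\eta}\mathbb E_{\tilde\nu}\big|r^{-1}\nabla\log f+\partial_yU\big|^2+4KL .
$$
The singularities at $y_l=0$ are harmless because $N\ge3$. By (3.3),
$$
\begin{aligned}
\partial_yU&=(\Lambda-\mathbb I)y-r^{-1}\Pi\Lambda x\\
&=(\Lambda-\mathbb I)\rho x-(\Delta+N^{-1})x+(\mathbb I-r^{-1})\Pi\Lambda x .
\end{aligned}
$$
Estimates (4.1) and (4.7) now yield the defective log-Sobolev inequality
$$
\mathcal H(\nu)\le C\big(\mathcal J(\nu)+L\big).\tag{4.8}
$$

Apply Property 3.3 with $M=K\sqrt L$. The squared diameter of $\Omega$ is $\pi^2NL$, so $\mathcal H(\nu_1)\le CNL^{3/2}$. By (4.8) and Gronwall's lemma,
$$
\mathcal H(\nu_t)\le CNL^{3/2}e^{-ct}+CL\qquad(t\ge1).
$$
Integrating $\mathcal J(\nu_t)\le e^2\mathcal J(\nu_s)$ over $s\in[t-1/M,t]$ gives $\mathcal J(\nu_t)\le e^2M\,\mathcal H(\nu_{t-1})$. Inserting this in (4.7) proves the claim. ∎

We now return to a local system and allow the spins in a set $F$, possibly empty, to be frozen.

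**Lemma 4.4** (Local relaxation). *There are $t_0$, $R_0$ and $N_1$, depending only on $\kappa,v,\eta$, with the following property. If $N\ge N_1$, $t\ge t_0$ and $\mathrm{dist}(l,F)>R_0$, then $\mathbb E|\Delta_l(x(t))|\le\eta/8$ for every starting point.*

*Proof.* We first record a general estimate. Suppose that two processes $x,x'$ satisfy (3.5) at a site $k$ with the same Brownian motion, and put $\delta=x-x'$. Then
$$
\delta_k^Tx_k=-\delta_k^Tx'_k=\tfrac12|\delta_k|^2,\qquad\mathrm{tr}\big[(\Pi_k-\Pi'_k)^2\big]\le\frac{2|\delta_k|^2}N .
$$
By Itô's formula, the drift of $|\delta_k|^2$ is at most
$$
-2\delta_k^T(\Lambda\delta)_k-\big(\Delta_k(x)+\Delta_k(x')\big)|\delta_k|^2+\frac4N|\delta_k|^2 .\tag{4.9}
$$

Let $B=B(l,R)$ be disjoint from $F$, where $R$ is a large integer. Consider the system on $B$ with precision matrix
$$
\Lambda^B=(\Sigma_{BB})^{-1}=\Lambda_{BB}-\Lambda_{BB^c}(\Lambda_{B^cB^c})^{-1}\Lambda_{B^cB}.
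$$
The first expression shows that $\Lambda^B$ is normalized and has spectrum in $[\eta,K]$. The second shows that its block rows with index in $B(l,R-1)$ agree with those of $\Lambda$.

Let $x'$ follow the dynamics of $\Lambda^B$, with the same initial values and Brownian motions as $x$ on $B$. Put
$$
y_j(t)=\frac1N\max_{k\in B(l,j)}\mathbb E|\delta_k(t)|^2 .
$$
By (4.9), $y_j(t)\le C\int_0^ty_{j+1}(s)\,\mathrm ds$ for $j\le R-1$. Since $y_R\le4$, iteration gives $y_1(t)\le4(Ct)^{R-1}/(R-1)!$.

Moreover, $\mathbb E|\Delta_l(x)-\Delta_l(x')|\le2K\sqrt{y_1}$. Applying Lemma 4.3 to $\Lambda^B$, we obtain for $t\ge2$
$$
\big(\mathbb E|\Delta_l(x(t))|\big)^2\le Cv(R)^2\big(e^{-ct}+N^{-1}\big)+C\frac{(Ct)^{R-1}}{(R-1)!}.
$$
Put $t=c'R$, with $c'>0$ so small that the last term vanishes as $R\uparrow\infty$. By subexponential growth, $v(R)^2e^{-cc'R}$ vanishes as well. Choose $R=R_0$ large, and then $N_1$ large.

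This proves the claim at time $t_0=c'R_0$ for every starting point. The Markov property extends it to all $t\ge t_0$. ∎

**Lemma 4.5** (Contraction). *There are $T$ and $N_0$, depending only on $\kappa,v,\eta$, with the following property for $N\ge N_0$. Let $x,x'$ follow the dynamics with frozen set $F$, with the same Brownian motions and with arbitrary deterministic initial values, which may differ on $F$. For admissible $W$, put*
$$
g(t)=\mathbb E\sum_lw_l|x_l(t)-x'_l(t)|^2,\qquad Q=N\sum_{l:\,\mathrm{dist}(l,F)\le R_0}w_l .
$$
*Then $g(T)\le g(0)/16+CQ$.*

*Proof.* Put $n_l=(\mathbb E|\delta_l|^4)^{1/2}$. The computation leading to (4.9), together with Hölder's inequality, gives
$$
\frac{\mathrm d}{\mathrm dt}n_l^2\le Cn_l^2+4\sum_k\|\Lambda_{lk}\|\,n_l^{3/2}n_k^{1/2}.
$$
Thus $\dot n_l\le Cn_l+\sum_k\|\Lambda_{lk}\|n_k$ in integrated form. Summing with the admissible weights, we get
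$$
g(t)\le\sum_lw_ln_l(t)\le e^{Ct}g(0).\tag{4.10}
$$

By Property 3.3(3) and (3.2), $\mathrm{Var}\,\Delta_l(x(t))\le4K^2e^{2Kt}/N$. Let $t\ge t_0$ and $\mathrm{dist}(l,F)>R_0$. Splitting $\Delta_l$ into its mean and its fluctuation, Lemma 4.4 yields
$$
-\mathbb E\big[\Delta_l(x)|\delta_l|^2\big]\le\frac\eta8\mathbb E|\delta_l|^2+\frac{2Ke^{Kt}}{\sqrt N}\,n_l .
$$
The same bound holds for $x'$. At each remaining site, frozen or not, the drift of $|\delta_l|^2$ is at most $-2\delta_l^T(\Lambda\delta)_l+CN$.

Sum these bounds and (4.9) with the weights $w_l$. By Property 3.2 and (4.10), for $t\ge t_0$,
$$
\dot g\le\Big(-\frac{3\eta}2+\frac\eta4+\frac4N\Big)g+\frac{Ce^{Ct}}{\sqrt N}g(0)+CQ .
$$
For $N\ge16/\eta$ and $T\ge t_0$, it follows that
$$
g(T)\le\Big(e^{Ct_0-\eta(T-t_0)}+\frac{Ce^{CT}}{\sqrt N}\Big)g(0)+CQ .
$$
Choose $T$ large, and then $N_0$ large. ∎

To prove part 1, take $F=\emptyset$ and $W=\mathbb I$, so that $Q=0$. The Riemannian distance on $\Omega$ lies between $|x-x'|$ and $\frac\pi2|x-x'|$. Starting from an optimal joint law of $\nu=\nu_0$ and $\mu$, Lemma 4.5 therefore gives $\mathsf W_2(\nu_T,\mu)\le\frac12\mathsf W_2(\nu,\mu)$. By the triangle inequality and Property 3.3 with $M=K$,
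$$
\mathsf W_2(\nu,\mu)\le2\,\mathsf W_2(\nu,\nu_T)\le2Te^{KT}\mathcal J(\nu)^{1/2}.
$$
Property 3.3(5) turns this into $\mathcal H(\nu)\le C\mathcal J(\nu)$.

To prove part 2, start $x$ and $x'$ from configurations with the two prescribed values on $F$. Iterating Lemma 4.5 gives $\limsup_ng(nT)\le CQ$ for every admissible $W$.

Each process is an elliptic diffusion on a compact connected manifold, so it converges in law to its conditional Gibbs measure. Take a subsequential limit of the joint laws at the times $nT$. For $w_k=e^{-2a\,\mathrm{dist}(k,l)}$ we have $w_l=1$ and
$$
Q\le NV(a)\,e^{-a(\mathrm{dist}(l,F)-R_0)}.
$$
The limiting joint law thus satisfies the stated bound for every $l$. ∎

### Proof of Theorem 2.4

Here $Y_{lk}=z_{lk}\mathbb I_N$. After the lattice distance is divided by the range of $J$, the system on any finite set is $(\kappa,v)$-local, with $\kappa=\sum_lJ(l)$ and a polynomial $v$. We have $\Lambda=\Lambda_0\otimes\mathbb I_N$, where $(\Lambda_0^{-1})_{ll}=1$ for all $l$.

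Let $\Lambda_0\phi=\eta\phi$. After a translation and a rescaling of $\phi$, assume $\phi_0=1=\max_l|\phi_l|$. Fix a function $\chi$ as in the definition of $\mathrm{cap}(J)$, with energy $\mathcal E<1$. The Cauchy–Schwarz inequality and the eigenvalue equation give
$$
\begin{aligned}
1=(\chi\phi)_0^2&\le(\Lambda_0^{-1})_{00}\,(\chi\phi)^T\Lambda_0(\chi\phi)\\
&=\eta\sum_l\chi_l^2\phi_l^2+\frac12\sum_{l,k}z_{lk}(\chi_l-\chi_k)^2\phi_l\phi_k\le\eta|\chi|^2+\mathcal E .
\end{aligned}
$$
Hence $\eta\ge(1-\mathcal E)/|\chi|^2$, a bound that depends only on $J$. Theorem 2.3 applies.

For uniqueness, apply part 2 to a large box, with $F$ a boundary layer whose width is the range of $J$. The conditional measures are then the Dobrushin–Lanford–Ruelle kernels of the interior. Their marginals on a fixed finite set become independent of the boundary condition, uniformly, as the box grows. Any two Gibbs measures therefore agree. ∎

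### Proof of Theorem 2.5

The mechanism is the period-two instability of antiferromagnetic recursions on trees [16]. Here it acts on the way each spin divides its length between two subspaces.

*The model.* Split $x_l=(p_l,q_l)\in\mathbb R^{N/2}\oplus\mathbb R^{N/2}$, and put $m_l=(|p_l|^2-|q_l|^2)/N$. Let $\pi(l)$ be the parent of $l$, let $\varrho=4/\sqrt b$ with $b\ge32$, and define $\Lambda$ by
$$
x^T\Lambda x=|p_o|^2+\sum_l|q_l|^2+\sum_{l\ne o}\frac{|p_l-\varrho\,q_{\pi(l)}|^2}{1-\varrho^2}.
$$
Under $\mathcal N(0,\Sigma)$, the vectors $p_o$ and $q_l$ are independent standard Gaussians. The others are $p_l=\varrho q_{\pi(l)}+\sqrt{1-\varrho^2}\,\zeta_l$, with independent standard Gaussian $\zeta_l$. Thus $\Sigma_{ll}=\mathbb I_N$, and $\Lambda$ is normalized.

The map $(q_l)\mapsto(\varrho q_{\pi(l)})$ has norm $4$, so the spectrum of $\Lambda$ lies in $[1/25,50]$. The block row sums of $Y=\mathbb I-\Lambda$ are bounded in terms of $b$.

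*A one-site estimate.* Under $\sigma$, the variable $m_l$ has a law $\varsigma$ with density proportional to $(1-m^2)^{N/4-1}$. If $\varsigma$ is tilted by $e^{N\alpha m}$, integration by parts gives
$$
\mathbb Em=2\alpha\,\mathbb E(1-m^2),\qquad\mathbb Em^2=\frac2N\mathbb E(1-m^2)+2\alpha\,\mathbb E\big[m(1-m^2)\big].
$$
For $N\ge8$ and $0\le\alpha\le1/4$, the second identity gives $\mathbb Em^2\le1/2$. The first then gives $\mathbb Em\ge\alpha$. A further increasing tilt can only raise the mean. Hence, under a tilt $e^{N\phi(m)}$,
$$
\pm\phi'\ge\alpha\ge0\ \text{ everywhere}\quad\Longrightarrow\quad\pm\mathbb Em\ge\min\{\alpha,1/4\}.\tag{4.11}
$$

*The recursion.* Put $\varrho'=\varrho/(1-\varrho^2)$. On $\Omega$, the Gibbs weight is proportional to the product over $l\ne o$ of
$$
\exp\Big\{\varrho'p_l^Tq_{\pi(l)}-\tfrac12\varrho\varrho'\big(|p_l|^2+|q_{\pi(l)}|^2\big)\Big\}.
$$
Average this factor over the direction of $p_l$, and call the result $e^{Nk(m_l,m_{\pi(l)})}$.

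Let $\varphi$ be the Laplace transform of one coordinate of a uniform unit vector in $\mathbb R^{N/2}$. The three-term recurrence for Bessel functions gives
$$
\frac{2t/N}{1+4t^2/N^2}\le(\log\varphi)'(t)\le\frac{2t}N\qquad(t\ge0).
$$
In $k(m,m')$, the argument of $\varphi$ satisfies $t^2=\varrho'^2N^2(1+m)(1-m')/4$. Hence, uniformly in $N$,
$$
\partial_mk=O(b^{-1}),\qquad\partial_{m'}k=-\frac{4m}b+O(b^{-2}).
$$

Integrating out the tree generation by generation produces tilts $e^{N\phi_j}$ that satisfy
$$
N\phi_{j+1}(m')=b\log\int e^{N\phi_j(m)+Nk(m,m')}\,\mathrm d\varsigma(m).
$$
Differentiating gives $\phi'_{j+1}(m')=-4\,\mathbb E[m\mid m']+O(b^{-1})$. By (4.11), there is an absolute constant $C_1\ge16$ such that, for $b\ge2C_1$ and $\alpha\ge C_1/b$,
$$
\pm\phi_j'\ge\alpha\quad\Longrightarrow\quad\mp\phi'_{j+1}\ge\min\{2\alpha,1/2\}.\tag{4.12}
$$

*Part 1.* Fix $b$ large. Freeze all spins of depth at least $h$ at values with $p_l=0$, that is, with $m_l=-1$. The parents of the spins of depth $h$ receive a tilt of slope $4+O(b^{-1})\ge1/2$. By (4.12) and (4.11), $(-1)^{h-1}\mathbb Em_o\ge1/4$.

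Freezing only the spins of depth $h+1$ in the same way gives the opposite sign. The latter measure is a mixture of measures in which all spins of depth at least $h$ are frozen. So two such boundary conditions give values of $\mathbb Em_o$ that differ by at least $1/2$. Since $|m_o-m'_o|\le2|x_o-x'_o|/\sqrt N$, part 1 follows.

*Part 2.* We replace the boundary condition by a finite-$N$ effect that the R-transform does not detect. In the Gaussian description, give $q_l$ at each leaf the covariance $(1+t)\mathbb I_{N/4}\oplus(1-t)\mathbb I_{N/4}$, with $0<t\le1/2$. The precision matrix remains normalized.

After averaging over the direction of $q_l$, the additional Gibbs factor at a leaf is
$$
1+\frac{t^2}2\Big(\frac{|q_l|^4}{N+4}-|q_l|^2\Big)+O_N(t^3).
$$
Tilting $\varsigma$ by this factor gives $m_l$ the mean
$$
m_*=\frac{t^2N}{N+4}\int m^2\,\mathrm d\varsigma+O_N(t^3).
$$
Fix $t$ so small that $m_*>0$.

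In this part we choose the branching number $b$ large depending on $N$ and $t$. Then $m_*\ge C_1/b$, and the parents of the leaves receive a slope of at most $-2m_*$. By (4.12), for a large depth of suitable parity the root has $\mathbb Em_o\ge1/4$. By rotation invariance, $p_o$ is centered and $\mathbb E[p_op_o^T]\succeq\frac54\mathbb I$.

Now take $n\ge19$ copies of this tree. In the Gaussian description, give the $n$ root vectors $p_o$ identity covariances and pairwise cross-covariances $\frac9{n-1}\mathbb I$. Their joint covariance has eigenvalues $10$ and $1-\frac9{n-1}\ge\frac12$. The resulting $\Lambda$ is normalized and has spectrum in $[1/250,100]$.

Let $\bar p$ be the average of the $n$ root vectors. With respect to $n$ independent trees, the Gibbs measure has a density proportional to
$$
\exp\Big\{\frac9{20}n|\bar p|^2+O(N)\Big\}.
$$
Near the origin, the Cramér rate function of $p_o$ is at most $(\frac25+o(1))|p|^2$. Since $\frac25<\frac9{20}$, the normalizing constant of this density grows exponentially in $n$.

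Hence $\mu(|\bar p|\le c)\to0$ as $n\uparrow\infty$, for some $c>0$ depending on $N$. It follows that $\|\Gamma\|\ge c_N'n$ for large $n$. The size of one tree depends only on $N$, so $\|\Gamma\|\ge c_NL$. Finally, $\lambda\le1/\|\Gamma\|$. ∎
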